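# Minimax Best Arm Identification for Many-Armed Bandits with Shifting Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification when an adversary moves all $K$ means in $[-U,U]$ by a common amount in each round, and the noise is $\sigma^2$-sub-Gaussian. For smallest gap $\Delta$, Zierahn et al. (2026) achieve sample complexity of order $K(\sigma^2+U^2)\Delta^{-2}\ln\frac1\delta$. We determine how far this can be improved. Let $n=\lfloor 2U/\Delta\rfloor$ and $L=\min\{K,\ln\frac1\delta,2+\Delta^2/\sigma^2\}$. For fixed $U/\Delta\ge1$ and $L\to\infty$, the minimax sample complexity is
$$(1+o(1))\,\frac{K\ln(1/\delta)}{\ln^{(n-1)}L},$$
where $\ln^{(j)}$ is the $j$-fold logarithm. The known rate can therefore be off by an unbounded factor, and we characterize exactly when it is. For small gaps and many arms we find the exact constant. The effective variance is $\sigma^2+U^2/J$, where $J$ falls continuously from $\pi^2$ to $1$ as $\sigma^2/(U\Delta)$ grows. Both the upper and the lower constant of Zierahn et al. are thus attained, as is everything between them.

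## 1 Introduction

In best arm identification (BAI), a learner samples $K$ arms sequentially until it can name the one with the largest mean. In the fixed-confidence setting it may err with probability at most $\delta$, and it is judged by its expected number of samples.

The classical theory assumes stationary rewards. Zierahn, Koolen, Agrawal, Katsimerou and van der Hoeven (2026) recently introduced Shifting Means, in which the gaps are stable but an adversary chooses a common offset in every round. Their algorithm ISM performs essentially like an optimal algorithm for Gaussian arms of variance $\sigma^2+U^2$. Their lower bound corresponds to variance about $\sigma^2+U^2/\pi^2$. It holds as $\delta\to0$, for gaps below an unspecified threshold depending on $\sigma$ and $U$.

This leaves two questions. Is the order of the ISM guarantee right beyond that threshold? Where it is right, which constant is the true one? We answer both for the minimax problem in which the smallest gap is at least $\Delta$.

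**Contributions**

1. We give non-asymptotic upper and lower bounds of order $K\ln\frac1\delta\,(\sigma^2/\Delta^2+1/\lambda_n(L))$, where $\lambda_n$ is defined by a power tower (Theorem 1). The ISM rate can be improved by an unbounded factor exactly when $L\to\infty$ and $2U/\Delta\le(1+o(1))\ln^*L$ (Corollary 8).
2. We find the leading constant for many arms and high confidence, both for low noise and for small gaps (Theorem 2). For small gaps it interpolates between the two constants of Zierahn et al., with a transition at $\Delta\asymp\sigma^2/U$.
3. We attain these constants with a new strategy, Screen-and-Race, which tests each arm against the pool of remaining arms (Section 4).
4. ISM stays correct when the gaps vary but the best arm does not. We show that in the low-noise regime every learner with this property loses a full level of the iterated logarithm in $K$ (Theorem 11).

**Limitations** Our results are worst-case given the smallest gap. Unless $2U/\Delta$ is small, the unbounded gains require astronomically large $L$. The upper constant in Theorem 1 deteriorates as $2U/\Delta$ approaches an integer from below. We obtain only the order, and not the constant, when $K$ or $1/\delta$ is bounded, when $\Delta>U$, or when $U/\Delta$ and $\Delta/\sigma$ are both bounded.

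**Related Work** The closest work is Zierahn et al. (2026), from which we take the model and the use of randomized sampling to build test supermartingales. Adversarial baselines also appear in semiparametric bandits. There, Kim (2026) gives BAI bounds that match up to logarithmic and additive terms, with noise and range normalized to one. Exact constants for i.i.d. rewards as $\delta\to0$ go back to Garivier and Kaufmann (2016); see Degenne and Serré (2026) for general i.i.d. models. Iterated logarithms arise in BAI from limited adaptivity (Agarwal et al., 2017), through a different mechanism.

We borrow several tools. The knockout tournament is due to Feige et al. (1994), and guessing before verifying follows Karnin (2016). Tangent scores and the constant $\pi^2$ are classical in the study of least Fisher information (Bickel, 1981). Capping a divergence by mixing in a small mass appears in McAllester and Stratos (2020). Paying for a displacement with Gaussian noise appears in Feldman et al. (2018). Our passage-time estimate is the standard one of Pomeau and Manneville (1980). Dagan and Kur (2022) use bounded noise with iterated-exponential edges to hide a translation in differential privacy.

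**Outline of the paper** Section 2 gives the model and the main theorems, and Section 3 gives the intuition. Section 4 presents the strategy and interprets its guarantees. Section 5 states the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Setup and Notation

In round $t$ the learner draws an arm $A_t$ and observes $X_t=X_{t,A_t}$. Given the history, $A_t$ is independent of the latent shift $B_t$ and of the potential rewards $(X_{t,a})_a$. An *instance* satisfies the assumption of Zierahn et al.

**Assumption 1.** There are fixed gaps $\Delta_a\ge0$, with a unique zero at the best arm $a^*$, such that the following holds conditionally on the history and $B_t$. The reward $X_{t,a}$ has mean $\mu_{t,a}=B_t-\Delta_a\in[-U,U]$, and $X_{t,a}-\mu_{t,a}$ is $\sigma^2$-sub-Gaussian.

Write $\Delta_{a,c}=\Delta_c-\Delta_a$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. A learner with stopping time $\tau$ and recommendation $\tilde a$ is $\delta$-correct if $\mathbb P\{\tau<\infty,\ \tilde a\ne a^*\}\le\delta$ on *every* instance. For $K\ge2$, $\delta\le1/10$, $\sigma>0$ and $0<\Delta\le2U$, define
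$$\mathcal T=\inf_{\delta\text{-correct learners}}\ \sup_{\text{instances with }\Delta_{\min}\ge\Delta}\mathbb E[\tau],\qquad \bar{\mathcal T}=\frac{\mathcal T}{K\ln(1/\delta)}.$$
We abbreviate
$$n=\Big\lfloor\frac{2U}\Delta\Big\rfloor,\qquad \vartheta=n+1-\frac{2U}\Delta\in(0,1],\qquad R=\frac{\sigma^2+U^2}{\Delta^2},\qquad \kappa=\frac{\sigma^2}{2U\Delta},$$
$$M=\min\{K,\ln\tfrac1\delta\},\qquad L=\min\{M,\ 2+\Delta^2/\sigma^2\}.$$
Also $\ln^{(0)}x=x$ and $\ln^*x=\min\{j:\ln^{(j)}x\le1\}$. The letter $C$ denotes an absolute constant unless we say otherwise.

Two functions govern the answer. For positive probability vectors $p\in\mathbb R^k$, let
$$F_x(p)=xp_1+\sum_{i=2}^kp_i\ln\frac{p_i}{p_{i-1}},\qquad \lambda_k(x)=\min_pF_x(p).$$
For $\kappa\ge0$, let
$$J(\kappa)=\sup_{f\in C_c^\infty(\mathbb R)}\ \min_{x\in[-1,1]}\big\{2f'(x)-2\kappa|f''(x)|-f(x)^2\big\}.$$

**Theorem 1.** For all parameters,
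$$\frac1{40}\Big(\frac{\sigma^2}{\Delta^2}+\frac1{\lambda_n(L)}\Big)\le\bar{\mathcal T}\le C(\vartheta)\Big(\frac{\sigma^2}{\Delta^2}+\frac1{\lambda_n(L)}\Big).$$
Here $C(\vartheta)$ is bounded when $\vartheta$ is bounded away from zero. In particular, it is an absolute constant when $2U/\Delta$ is an integer.

**Theorem 2.** Consider any sequence of parameters $(K,\delta,\Delta,U,\sigma)$.

(a) *Low noise.* If $L\to\infty$, $n\ge2$, and $\vartheta$ is bounded away from zero, then
$$\mathcal T\sim\frac{K\ln(1/\delta)}{\lambda_n(L)}.$$

(b) *Small gaps.* If $M\to\infty$ and $n/\ln^*L\to\infty$, then
$$\mathcal T\sim\frac{2K}{\Delta^2}\Big(\sigma^2+\frac{U^2}{J(\kappa)}\Big)\ln\frac1\delta.$$

When $\sigma\ge\Delta$, the second condition in (b) just says $\Delta/U\to0$.

## 3 The Linear Rate Fails

This section is informal. Suppose that the noise is negligible and $\Delta>U$. In $O(\ln\frac1\delta)$ rounds we can certify that one gap exceeds $U$. The best arm must then have a positive mean in every round. All other arms have negative means, so one pull of each eliminates it. The total cost is of order $K+\ln\frac1\delta$, the sum rather than the product.

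For smaller gaps, cut the range into cells of width about $\Delta$. It is cheap to certify that *most* arms lie about $\Delta$ below the best one. Suppose typical arms visit the cells with frequencies $p_1,\dots,p_n$. Then the best arm visits cell $i$ with frequency $p_{i-1}$, so a reward in cell $i$ gives evidence $\ln(p_i/p_{i-1})$ against its arm being best. The evidence from the lowest cell is limited only by the confidence, the noise and the number of arms. The adversary therefore minimizes $F_L(p)$.

For small gaps, the evidence is a smooth function $f$ of the reward. A gap changes $\mathbb Ef(X)$ by about $\Delta f'$. Changing the noise variance can fake a change of up to $\frac{\sigma^2}2|f''|$. Curved scores thus help only while $\sigma^2\lesssim U\Delta$, and $J$ measures how much.

## 4 Design and Sample Complexity Analysis of the Screen-and-Race Strategy

### 4.1 The Stopping and Recommendation Rules

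A *duel* between arms $a$ and $c$ pulls one of the two by a fair coin in each round. Appendix B builds two standard routines from duels.

- $\mathrm{Knockout}(\theta)$ takes $O(RK\ln\frac1\theta)$ rounds. If $\Delta_{\min}\ge\Delta$, it returns $a^*$ with probability at least $1-\theta^2$.
- $\mathrm{Check}(a,c,D,\alpha)$, for $0\le D<\Delta$, terminates with probability at most $\alpha$ if $\Delta_{a,c}\le D$. If $\Delta_{a,c}\ge\Delta$, its expected length is $O\big(\frac{\sigma^2+U^2}{(\Delta-D)^2}\ln\frac2\alpha\big)$.

Fix $\beta,\omega,\theta\in(0,\frac14]$ and put $D=(1-\beta)\Delta$. A *reward with mean $\mu$* is a variable $\mu+\xi$, where $\mu\in[-U,U]$ and $\xi$ is centred and $\sigma^2$-sub-Gaussian. A *bet with drift $d>0$* is a pair of bounded measurable functions $(g,y)$, with $|y|\le\theta K/2$, that has two properties.

- **(B1)** Let $X,X_1,\dots,X_k$ be rewards with means $\mu,\mu_1,\dots,\mu_k$. If $\mu_c\le\mu$ for all $c$, and $\mu_c\le\mu-D$ for at least $(1-\omega)k$ indices, then
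$$\mathbb Ee^{g(X)}\le1+\frac1k\sum_c\mathbb Ey(X_c).$$
- **(B2)** Every reward $X$ with mean at most $U-\Delta$ satisfies
$$\mathbb E\big[g(X)-y(X)-y(X)^2/(\theta K)\big]\ge d.$$

> **Algorithm 1 (Screen-and-Race).** In attempt $j=1,2,\dots$, put $\alpha=\delta2^{-j-1}$ and do the following.
>
> 1. *Guess.* Let $a=\mathrm{Knockout}(\theta)$.
> 2. *Screen.* For every $c\ne a$, run $\mathrm{Check}(a,c,D,\alpha^{1/(\omega\theta K)})$.
> 3. *Race.* Set $S=[K]\setminus\{a\}$ and $Z_b=0$ for $b\in S$. While $k:=|S|-1\ge\theta K$, pull a uniformly random $A_t\in S$. Add $g(X_t)$ to $Z_{A_t}$, and add $\ln(1-y(X_t)/k)$ to $Z_b$ for every other $b\in S$. Remove from $S$ each $b$ with $Z_b\ge\ln\frac1\alpha$.
> 4. *Finish.* For every $b\in S$, run $\mathrm{Check}(a,b,0,\alpha)$. Then stop and recommend $a$.
>
> Abandon the attempt if steps 2–4 take more than $\lceil jV/\theta\rceil$ rounds, with $V$ given by (4) in Appendix B.

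Screening is cheap because it only has to certify most arms, so each of its checks runs at low confidence.

**Lemma 3.** Algorithm 1 is $\delta$-correct. For a bet with drift $d$ and $G=\max\{1,\sup g\}$, it gives
$$\bar{\mathcal T}\le\frac{(1+C\theta)(1+3G/M)}{d}+CR\Big(\theta+\frac1{\beta^2\omega\theta M}\Big).\tag{1}$$
Simpler variants give $\bar{\mathcal T}\le CR$ for all parameters, and $\bar{\mathcal T}\le C\vartheta^{-2}(\sigma^2/\Delta^2+1/L)$ when $n=1$.

### 4.2 The Bets for a Known Gap

We use a staircase bet for low noise. For small gaps we use a smooth bet, or a linear one if the noise is high.

**Lemma 4.** Along any sequence of parameters, the following hold.

(a) If $L\to\infty$, $2\le n\le\ln\ln L$, and $\vartheta$ is bounded away from zero, then $\bar{\mathcal T}\le(1+o(1))/\lambda_n(L)$.

(b) If $M\to\infty$ and $n\to\infty$, then $\bar{\mathcal T}\le(2+o(1))(\sigma^2+U^2/J(\kappa))/\Delta^2$.

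### 4.3 Unknown Gaps

Algorithm 1 uses $\Delta$ for tuning only, and not for correctness. In the regime $\delta\to0$, in which ISM is analysed, even this use can be removed.

**Lemma 5.** Fix $K,U,\sigma$. There are $\delta$-correct learners, given no information about the gaps, such that on every instance and for every $\Delta<\Delta_{\min}$,
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\le\limsup_{\delta\to0}\frac{\mathcal T}{\ln(1/\delta)}.$$

Lowering $\Delta$ slightly does not change $n$, so the strict inequality costs nothing in our bounds.

### 4.4 Interpretable Bounds

**Lemma 6.**

(a) $\lambda=\lambda_k(x)$ is the unique number for which the recursion
$$h_{k-1}=\lambda,\qquad h_{j-1}=\lambda+e^{h_j-1}\tag{2}$$
ends at $h_0=x$. The function $\lambda_k$ is increasing, concave, and positive on $[1,\infty)$.

Now let $x\ge2$ and $m=\ln^*x$.

(b) If $k\le m$, then $\ln^{(k-1)}x\le\lambda_k(x)\le2+\ln^{(k-1)}x$.

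(c) If $k>m$, then $\lambda_k(x)\asymp(k-m)^{-2}$ with absolute constants. Moreover, $\lambda_k(x)\sim2\pi^2/(k-m)^2$ as $k-m\to\infty$, uniformly in $x$.

(d) If $x\to\infty$ and $\ln x'\sim\ln x$, then $\lambda_k(x')\sim\lambda_k(x)$ uniformly in $k\ge2$.

In the variable $u=e^{h-\lambda}$, recursion (2) is the power tower $u\mapsto t^u$ with base $t=\exp(e^{\lambda-1})$. Zero information, $\lambda=0$, corresponds to Euler's convergence threshold $t=e^{1/e}$.

**Lemma 7.** $J$ is continuous and non-increasing on $[0,\infty)$. It satisfies $J(0)=\pi^2$ and $1\le J(\kappa)\le1+1/\kappa$.

**Corollary 8.** Along a sequence of parameters, $\mathcal T=o\big(K(\sigma^2+U^2)\Delta^{-2}\ln\frac1\delta\big)$ if and only if $L\to\infty$ and $\limsup n/\ln^*L\le1$.

To compare with ISM, take equal gaps $\Delta\le0.46U$. By Zierahn et al. (2026, Section 4.4 and its proof), the coefficient of $\ln\frac1\delta$ in the ISM guarantee lies between
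$$2K\,\frac{\sigma^2+0.93U^2}{\Delta^2}\qquad\text{and}\qquad2(1+\sqrt{K-1})^2\,\frac{\sigma^2+U^2}{\Delta^2}.$$
In the regime of Theorem 2(b), this coefficient is therefore optimal when $\kappa\to\infty$. When $\kappa\to0$ it is too large by a factor of about $\pi^2$. In the regime of Corollary 8 it is too large by an unbounded factor.

## 5 Lower Bounds

All our hard instances are i.i.d. over time and have equal gaps. Put
$$\Lambda_\delta=(1-\delta)\ln\tfrac1\delta-\ln2\ \ge\ \tfrac12\ln\tfrac1\delta.$$

The first bound uses Gaussian noise and shifts on a lattice of spacing $\Delta$, weighted by a minimizer of $F$. The difficulty is the lowest lattice point, which a best arm never occupies. Each of the three terms in $L$ gives a different way to explain a visit to it.

**Theorem 9.** For all parameters,
$$\mathcal T\ge(K-1)\Lambda_\delta\max\Big\{\frac{2\sigma^2}{\Delta^2},\ \frac1{\lambda_n(5L)}\Big\}.$$

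The second bound lets the variance of the noise depend on the shift. The alternative changes this dependence so as to cancel part of the translation.

**Theorem 10.** If $n\to\infty$ and $\kappa$ is bounded away from zero, then
$$\mathcal T\ge(2-o(1))(K-1)\Lambda_\delta\,\frac{\sigma^2+U^2/J(\kappa)}{\Delta^2}.$$

Finally, call a learner *robust* if it remains $\delta$-correct when the latent mean vector varies arbitrarily in $[-U,U]^K$, as long as one fixed arm is strictly best in every round. ISM is robust (Zierahn et al., 2026, Section 4.1). Screen-and-Race need not be, because the race relies on gaps certified earlier.

**Theorem 11.** For every robust learner there is an instance satisfying Assumption 1, with $\Delta_{\min}=\Delta$, on which
$$\mathbb E[\tau]\ge\frac{(K-1)\Lambda_\delta}{\lambda_n(2+\ln K)}.$$

For fixed $U/\Delta$ and $L=K\to\infty$, the minimax cost is of order $K\ln\frac1\delta/\ln^{(n-1)}K$. Robust learners need at least order $K\ln\frac1\delta/\ln^{(n)}K$.

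## 6 Discussion & Conclusion

The price of common shifts is not a fixed inflation of the variance. With many arms, the shifts add $U^2$ to the effective variance when $\sigma^2\gg U\Delta$. They add only $U^2/\pi^2$ when $\Delta^2\lesssim\sigma^2\ll U\Delta$. At still lower noise, Theorem 2(a) and Lemma 6(c) show that the adversary effectively loses $\ln^*L$ of its $2U/\Delta$ cells. Once all of them are lost, the sample complexity drops below $K\ln\frac1\delta$ by an iterated logarithm. It remains open to find the analogous non-asymptotic rate for unequal gaps, where one shift distribution must hide several translations at once.

## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. *COLT*, 2017.
- P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 1981.
- Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.
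- R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- S.-J. Kim. Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969, 2026.
- D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
- Y. Pomeau, P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Comm. Math. Phys.*, 1980.
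- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

## A Interpretable Bounds - Details

### Proof of Lemma 6

**(a)** The endpoint $h_0$ is a continuous, strictly increasing function of $\lambda$ onto $\mathbb R$, so the root exists and is unique. For $a,b>0$ we have $a\ln(a/b)\ge ah-be^{h-1}$, with equality when $a/b=e^{h-1}$. Using $h=h_{i-1}$ in the $i$-th term of $F_x$ gives
$$F_x(p)\ge\sum_{i<k}p_i(h_{i-1}-e^{h_i-1})+p_kh_{k-1}=\lambda.$$
Equality holds when $p_i/p_{i-1}=e^{h_{i-1}-1}$. Concavity holds because $\lambda_k$ is a minimum of affine functions. If $\lambda\le0$, then all $h_j<1$, which proves positivity.

We record two consequences:
$$\lambda_k(x)=\lambda_{k-j}(h_j),\qquad\text{and}\qquad \frac{\lambda_k(x)}{x-1}\text{ is non-increasing for }x>1.\tag{3}$$

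**(b)** Since $0<\lambda\le h_j\le e^{h_j-1}$, recursion (2) gives
$$\ln h_{j-1}\le h_j\le1+\ln h_{j-1}.$$
For $t\ge e$ we have $1+\ln(2+t)\le2+\ln t$. By induction, $\ln^{(j)}x\le h_j\le2+\ln^{(j)}x$ for $j<\min\{k,m\}$. Take $j=k-1$.

**(d)** The last display gives $h_1\sim\ln x$, and likewise for $x'$. Now use (3) with $j=1$, together with monotonicity.

**(c)** For $j=\max\{m-2,0\}$, the bounds in (b) give $h_j\in[2,18]$. By (3), monotonicity and positivity, it suffices to show that $k^2\lambda_k(x)\to2\pi^2$ for fixed $x\ge2$.

Put $\phi(z)=\lambda+e^z-1-z\ge\lambda$. In the variable $z=h-1$, recursion (2) walks from $\lambda-1$ to $x-1\ge1$ in $k-1$ steps of the increasing map $z\mapsto z+\phi(z)$. Hence $k\lambda\le x$ and $\lambda\to0$.

Fix a small $\varepsilon>0$. Steps that start outside $[-\varepsilon,\varepsilon]$ have length bounded below, so there are $O_\varepsilon(1)$ of them. For large $k$, every other step has length at most $\varepsilon^2$, and $|\phi'|=O(\varepsilon)$ along it. The integral of $1/\phi$ over such a step is therefore $1+O(\varepsilon)$.

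These steps tile an interval that contains $[-\varepsilon/2,\varepsilon]$ and lies in $[-\varepsilon,2\varepsilon]$. On it, $\phi(z)=(1+O(\varepsilon))(\lambda+z^2/2)$. Thus
$$k=(1+O(\varepsilon))\int_{\mathbb R}\frac{dz}{\lambda+z^2/2}+O_\varepsilon(1)=(1+O(\varepsilon))\,\pi\sqrt{2/\lambda}+O_\varepsilon(1).$$
Let $k\to\infty$ and then $\varepsilon\to0$. ∎

### The dual form of $J$

Call a pair $(p,q)$ *admissible* if both functions are smooth and compactly supported in $(-1,1)$, $p$ is a probability density, $|q|\le p$, and $|p'|+|p''|+|q''|=O(\sqrt p)$.

**Lemma 12.** $\displaystyle J(\kappa)=\inf\int_{p>0}\frac{(p'+\kappa q'')^2}{p}$, where the infimum is over admissible pairs.

*Proof.* Integration by parts and the density of $C_c^\infty$ in $L^2(p)$ give
$$\sup_f\int\big(2f'p-2\kappa f''q-f^2p\big)=\int_{p>0}\frac{(p'+\kappa q'')^2}p.$$
Since $|q|\le p$, the left side is at least $J(\kappa)$.

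Conversely, consider $\int(2f'(x)-2\kappa sf''(x)-f(x)^2)\,\nu(dx,ds)$ for probability measures $\nu$ on $[-1,1]\times\{\pm1\}$. This is concave in $f$. It is affine and continuous in $\nu$, which ranges over a weakly compact convex set. By Sion's minimax theorem, some $\nu$ makes it at most $J(\kappa)$ for all $f$.

Let $\chi(t)\propto\exp(-1/(\varepsilon^2-t^2))$ be the bump density on $(-\varepsilon,\varepsilon)$, and set
$$p=\int\chi(\cdot-x)\,d\nu,\qquad q=\int s\,\chi(\cdot-x)\,d\nu.$$
We have $|\chi'|+|\chi''|=O(\sqrt\chi)$, so Jensen's inequality gives the derivative bounds. Averaging the property of $\nu$ over translates of $f$ shows that the supremum above is at most $J(\kappa)$ for this pair.

It remains to shrink the support. With $c=1+2\varepsilon$, the pair $(cp(cx),\,q(cx))$ is admissible, and its value is at most $c^2J(\kappa)$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 7

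Monotonicity is clear. By its definition and Lemma 12, $J$ is both a supremum and an infimum of continuous functions of $\kappa$, so it is continuous.

Only the values of $f$ on $[-1,1]$ matter. The choice $f(x)=x$ gives $J\ge1$. For $c<\pi$, the choice $f(x)=c\tan(cx/2)$ gives $J(0)\ge c^2$. Conversely, if $2f'-f^2\ge j>0$, then
$$2\le\int_{-1}^1\frac{2f'}{j+f^2}\le\frac{2\pi}{\sqrt j}.$$
Hence $J(0)=\pi^2$.

Now let $\kappa>0$, and suppose $f$ achieves the value $j>0$. By concavity and symmetry we may take $f$ odd. Then $z=f'-j/2$ satisfies $z\ge\kappa|z'|+f^2/2$, so $z(x)\ge z(1)e^{-(1-x)/\kappa}$. Integrating over $[0,1]$ gives
$$f(1)\ge j/2+cz(1),\qquad c=\kappa(1-e^{-1/\kappa})\ge\frac{\kappa}{1+\kappa}.$$
Therefore $2z(1)\ge f(1)^2\ge2jcz(1)$ and $z(1)>0$. It follows that $j\le1/c\le1+1/\kappa$. ∎

## B Upper Bound - Stopping and Recommendation Rules - Details

### The two routines

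Let $v=\sigma^2+U^2$. A round of a duel scores $2X_t$ if $a$ is pulled and $-2X_t$ if $c$ is pulled. Given the history, the score has mean $\Delta_{a,c}$. It is $4v$-sub-Gaussian about that mean: condition on $(B_t,A_t)$ to handle the noise, and then apply Hoeffding's lemma on $[-2U,2U]$. An average of $N$ scores thus deviates by $\varepsilon$ in a given direction with probability at most $e^{-N\varepsilon^2/(8v)}$.

Knockout is a balanced tournament. Its level-$i$ duels last $\lceil8R\ln(2^i/\theta^2)\rceil$ rounds and are decided by the sign of the average.

Check runs trials $i=1,2,\dots$ of $\lceil32v(\Delta-D)^{-2}\ln(2^i/\alpha)\rceil$ rounds. It terminates when the average of a trial exceeds $(D+\Delta)/2$.

Level $i$ eliminates the best arm with probability at most $2^{-i}\theta^2$, and trial $i$ errs with probability at most $2^{-i}\alpha$. Summing gives the properties stated in Section 4.1. Rounding is harmless because $R\ge1/4$.

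### Proof of Lemma 3

*Correctness.* Fix an attempt with $a\ne a^*$. Call $c\ne a$ *bad* if $\Delta_{a,c}\le D$. If at least $\omega\theta K$ arms are bad, then screening terminates with probability at most $\alpha$.

Otherwise, consider a round of the race with $a^*\in S$. Among the $k$ other arms of $S$, at most $\omega k$ are bad, and the rest lie more than $D$ below $a^*$. Conditionally on the history and $B_t$, the expected multiplier of $e^{Z_{a^*}}$ is
$$\frac1{k+1}\Big(\mathbb Ee^{g(X_{t,a^*})}+k-\frac1k\sum_{c\in S\setminus\{a^*\}}\mathbb Ey(X_{t,c})\Big)\le1$$
by (B1). By Ville's inequality, the race removes $a^*$ with probability at most $\alpha$. If $a^*$ survives, step 4 terminates with probability at most $\alpha$. Summing $2\alpha$ over all attempts gives $\delta$.

*Length of one attempt.* Suppose $\Delta_{\min}\ge\Delta$ and $a=a^*$. Each round of the race increases $\sum_{b\ne a}Z_b$ by
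$$g(X_t)+k\ln\big(1-y(X_t)/k\big)\ge g(X_t)-y(X_t)-y(X_t)^2/(\theta K).$$
By (B2), the conditional mean of this increment is at least $d$. The sum never exceeds $K(\ln\frac1\alpha+G)$. By optional stopping, the race has expected length at most $K(\ln\frac1\alpha+G)/d$.

At most $\theta K+1$ arms reach step 4. In the first attempt, steps 2–4 therefore have expected length at most
$$V=\frac{K(\ln\frac4\delta+G)}d+CR\Big(\frac K{\beta^2}+\frac{\ln(4/\delta)}{\beta^2\omega\theta}+\theta K\ln\frac4\delta\Big),\tag{4}$$
where we may assume $V\ge1$. In attempt $j$ the bound is $jV$, because $\ln\frac1\alpha\le j\ln\frac4\delta$.

*All attempts.* By Markov's inequality, an attempt fails with conditional probability at most $\theta^2+\theta\le2\theta$. Including wrong guesses, its expected length is at most $CRK\ln\frac1\theta+(1+2\theta)jV$. Hence
$$\mathbb E[\tau]\le\frac{CRK\ln\frac1\theta+(1+2\theta)V}{(1-2\theta)^2}.$$
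Dividing by $K\ln\frac1\delta$ gives (1).

*Variants.* Take $\theta=1/4$, and let $V$ be the corresponding bound for the modified steps. Omitting steps 2 and 3 gives $\bar{\mathcal T}\le CR$.

If $n=1$, put $r=(\Delta-U)/2=\vartheta\Delta/4$, and replace steps 2–4 as follows. First run $\mathrm{Check}(a,c,U+r,\alpha)$ for one arm $c\ne a$. Then pull each $b\ne a$ on its own, in trials of $\lceil8\sigma^2r^{-2}\ln(2^i/\alpha)\rceil$ rounds, until the average of a trial is below $r/2$.

If $\Delta_{a,c}\le U+r$, the check terminates with probability at most $\alpha$. Otherwise $\mu_{t,a^*}>r$ in every round, and $a^*$ is discarded with probability at most $\alpha$. So this variant is $\delta$-correct.

When $\Delta_{\min}\ge\Delta$, all suboptimal means are negative. The expected total cost is then
$$O\Big(\vartheta^{-2}\big(K+\ln\tfrac1\delta+K\sigma^2\Delta^{-2}\ln\tfrac1\delta\big)\Big).$$
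Finally, $K+\ln\frac1\delta\le2K\ln\frac1\delta/L$. ∎

## C Upper Bound - Bets and Unknown Gaps - Details

### Proof of Lemma 4(a)

All inequalities below hold for large $L$. Put
$$\ell=\frac L{\ln^5L},\quad w=\frac{2U}{n+1},\quad r=\frac{\Delta-w}4=\frac{\vartheta\Delta}{4(n+1)},\quad\beta=\frac{2r}\Delta,\quad\omega=\frac1{\ell\ln L},\quad\theta=\frac1{\ln^2L}.$$
Then $D=w+2r$. Since $\Delta^2/\sigma^2\ge L-2$ and $n\le\ln\ln L$, the noise of a reward exceeds $r$ in absolute value with probability at most $2e^{-4\ell}$.

Let $\lambda=\lambda_n(\ell)$, with orbit $(h_j)$ as in (2). By Lemma 6, $\lambda\sim\lambda_n(L)$ and $c/n^2\le\lambda\le2+\ln L$ for an absolute constant $c>0$. Define the non-increasing sequence
$$\gamma_0=2\ell,\qquad\gamma_j=h_j-1\quad(1\le j<n),\qquad\gamma_n=\gamma_{n+1}=-\ln\ell.$$
Let $\iota(x)$ be $\lfloor(x+U)/w\rfloor$, truncated to $\{0,\dots,n\}$. With $\zeta=2/\ln L$, the bet is
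$$g(x)=\gamma_{\iota(x)},\qquad y(x)=e^{\gamma_{\iota(x)+1}}-1+\zeta.$$
Since $e^{\gamma_1}=\ell-\lambda$, we have $|y|\le\ell\le\theta K/2$.

*(B1).* Some $\mu_c$ is at most $\mu-D$, so $\mu\ge D-U$. Fix $c$, and suppose that the noises of $X$ and $X_c$ are both at most $r$ in absolute value. Then $\iota(X)\ge1$, so $e^{g(X)}\le\ell$. If moreover $\mu_c\le\mu-D$, then $X\ge X_c+w$, and hence $e^{g(X)}\le1+y(X_c)-\zeta$.

We always have $e^g\le e^{2\ell}$ and $1+y-\zeta\ge0$. So (B1) follows from $\omega\ell+4e^{-2\ell}\le\zeta$.

*(B2).* If $\mu\le U-\Delta$, then $\mu+U\le nw-4r$. Thus $\iota(X)\le n-1$ except with probability $2e^{-4\ell}$. There are two cases.

- In cell $0$, we have $g-y-y^2/(\theta K)\ge\ell/2\ge\lambda$.
- In cells $1,\dots,n-1$, recursion (2) gives $g-y\ge\lambda-1/\ell-\zeta$. In these cells $|y|\le2+\ln\ell$.

Hence the bet has drift $d=\lambda-O(1/\ln L)\sim\lambda_n(L)$.

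In (1) we have $G/M\to0$, $R=O(n^2)$ and $\beta^{-2}=O(n^2)$. The second term of (1) is therefore $O(n^4/\ln^2L)=o(1/d)$. ∎

### Proof of Lemma 4(b)

Scale so that $U=1$. Then $\Delta\to0$. Take $\beta=\omega=\theta=M^{-1/5}$, so that the second term of (1) is $o(R)$. By passing to subsequences, we may assume $\kappa\to\kappa_\infty\in[0,\infty]$.

*Case $\kappa_\infty<\infty$.* Here $\sigma^2=2\kappa\Delta=O(\Delta)$. Fix $0<j<J(\kappa_\infty)$ and a function $f$ achieving at least $j$ in the definition of $J(\kappa_\infty)$. Constants may depend on $f$ and $\kappa_\infty$. With $\psi=f'-\kappa|f''|$, put
$$g=\ln(1-\Delta f),\qquad y=-\Delta f-\Delta^2\psi+\zeta.$$
Write $f''_\pm$ for the positive and negative parts of $f''$. A reward with mean $\mu$ has variance in $[0,2\kappa\Delta]$, so Taylor's theorem gives
$$f(\mu)-\kappa\Delta f''_-(\mu)-O(\Delta^{3/2})\le\mathbb Ef(X)\le f(\mu)+\kappa\Delta f''_+(\mu)+O(\Delta^{3/2}).$$
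Since $f'\ge j/2$ on $[-1,1]$, the function $f-\kappa\Delta f''_-$ is increasing there for small $\Delta$. If $\mu_c\le\mu-D$, it follows that
$$\mathbb Ef(X)-\mathbb Ef(X_c)\ge\Delta\psi(\mu_c)-O(\beta\Delta+\Delta^{3/2}).$$
If only $\mu_c\le\mu$, the difference is at least $-O(\Delta)$.

As $\psi$ is Lipschitz, $\mathbb E\psi(X_c)=\psi(\mu_c)+O(\sqrt\Delta)$. So (B1) holds with some $\zeta=O(\Delta^2(\theta+\sqrt\Delta))$. Uniformly on $\mathbb R$,
$$g-y-y^2/(\theta K)=\Delta^2\big(\psi-f^2/2-o(1)\big).$$
The function $\psi-f^2/2$ is Lipschitz and is at least $j/2-o(1)$ on $[-1,1]$. Hence (B2) holds with $d=(j/2-o(1))\Delta^2$. Apply (1) and let $j\uparrow J(\kappa_\infty)$.

*Case $\kappa_\infty=\infty$.* Let $v=\sigma^2+1$ and $\varepsilon=\Delta/\sqrt v\to0$. Let $f(x)$ be $x/\sqrt v$, truncated at $\pm\varepsilon^{-1/4}$. By the sub-Gaussian tail bound, a reward with mean $\mu$ has $\mathbb Ef(X)=\mu/\sqrt v+O(\varepsilon^2)$. It also has $\mathbb Ef(X)^2\le1$. Put
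$$g=\ln(1-\varepsilon f),\qquad y=-\varepsilon f-\varepsilon^2+\zeta.$$
Then (B1) holds with some $\zeta=O(\varepsilon^2(\theta+\varepsilon))$, and (B2) holds with $d=(\frac12-o(1))\varepsilon^2$. Since $J(\kappa)\to1$, inequality (1) gives the claim. ∎

### Proof of Lemma 5

In epoch $j$, let $m=\ln(2^j/\delta)$, and duel every pair of arms for $\lceil\sqrt m\rceil$ rounds. This estimates $\Delta_{\min}=\max_a\min_{c\ne a}\Delta_{a,c}$ to within $m^{-1/8}$, except with probability $O(e^{-cm^{1/4}})$ for some $c>0$.

Subtract $m^{-1/8}$ from the estimate and round down to a multiple of $1/m$, obtaining $\hat\Delta$. If $\hat\Delta\in(0,2U]$, run a $2^{-j}\delta$-correct learner whose worst-case cost for gap $\hat\Delta$ is within $1$ of optimal. Allow it at most $m^{3/2}$ rounds. If no recommendation is made, start the next epoch. This learner is $\delta$-correct.

For small $\delta$, an accurate estimate gives $\Delta\le\hat\Delta\le\Delta_{\min}$. Also, $\mathcal T$ is non-increasing in the gap. An epoch thus has conditional expected length at most $(t+o(1))m$, where $t<\infty$ is the right side of the lemma. By Markov's inequality, it fails with probability $O(m^{-1/2})$. All epochs after the first therefore contribute $o(\ln\frac1\delta)$. ∎

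## D Lower Bounds - Details

### Three tools

**Change of measure.** Let $P,Q$ be i.i.d. environments with arm laws $P_c,Q_c$, and let $N_c$ count the pulls of arm $c$. We may assume $\mathbb E_P\tau<\infty$. Let $E=\{\tau<\infty,\tilde a=1\}$. Lemma 1 of Kaufmann et al. (2016), applied at $\tau\wedge t$ with $t\to\infty$, gives
$$\sum_c\mathbb E_P[N_c]\,\mathrm{KL}(P_c\|Q_c)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{5}$$

**Ties.** Arm 1 is always the best arm of our hard instances. In our alternatives, some arm $b\ne1$ is *tied* for best. We still have $Q(E)\le\delta$.

To see this, replace each mean $\mu_c$ by $(1-\varepsilon)\mu_c+\varepsilon U\,\mathbb I[c=b]$. This makes $b$ the unique best arm, keeps the means in $[-U,U]$, and keeps fixed gaps fixed. All our rewards contain an independent Gaussian summand, so the perturbed arm laws converge in total variation as $\varepsilon\to0$. Hence $Q(\tau\le t,\tilde a=1)\le\delta$ for every $t$. For our hard instances, the right side of (5) is therefore at least $\Lambda_\delta$.

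**Smoothing.** Let $\Gamma\sim\mathcal N(0,s^2)$ be independent of everything else. For any coupling of $W$ and $\tilde W$, and any $W'$,
$$\mathrm{KL}(W+\Gamma\,\|\,W'+\Gamma)\le\mathrm{KL}(\tilde W\|W')+\frac{\mathbb E(W-\tilde W)^2}{2s^2}.\tag{6}$$
This follows by comparing $(\tilde W,W+\Gamma)$ with $(W',W'+\Gamma)$, using data processing, the chain rule and convexity.

### Proof of Theorem 9

Let $x_i=-U+i\Delta$ for $0\le i\le n$. In each round, draw a level $i\in\{1,\dots,n\}$ from a law $p$. Arm 1 has mean $x_i$, all other arms have mean $x_{i-1}$, and the noise is $\mathcal N(0,\sigma^2)$. The *basic alternative* for $b$ raises the mean of arm $b$ to $x_i$ and changes nothing else.

With a constant level, (5) gives $\mathbb EN_b\ge2\sigma^2\Lambda_\delta/\Delta^2$ for each $b\ne1$. This proves the first bound. For the second bound we distinguish which term attains $L$.

**Case $L=\ln\frac1\delta$.** Let $p$ minimize $F_{L+1}$, and let $Q$ be the basic alternative for $b$. Let $P'$ agree with $P$, except that the law of arm $b$ is conditioned on the level not being $1$. If $n=1$, take $P'=Q$.

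Modify the learner so that, before each pull of $b$, it quits without an answer with probability $p_1$. Under $P'$, the modified learner behaves like the original one under $P$, stopped at its first pull of $b$ at level 1. It therefore answers 1 with probability at least $1-\delta-p_1\mathbb E_PN_b$. In expectation it completes at most $(1-p_1)\mathbb E_PN_b$ pulls of $b$. Under $Q$, it answers 1 with probability at most $\delta$.

By data processing,
$$(1-p_1)\,\mathrm{KL}(P'_b\|Q_b)\le\sum_{i\ge2}p_i\ln\frac{p_i}{(1-p_1)p_{i-1}}\le F_1(p).$$
Applying (5) to the modified learner and rearranging gives
$$\mathbb E_PN_b\,\big(F_1(p)+p_1L\big)\ge\Lambda_\delta.$$
The bracket equals $\lambda_n(L+1)\le\lambda_n(5L)$. Sum over $b$.

**The other two cases, for $n=1$.** Here $\lambda_1(5L)=5L$. If $L=2+\Delta^2/\sigma^2$, the first bound already suffices. If $L=K$, let all arms in the alternative share a mean drawn uniformly from $\{x_0,x_1\}$. Every divergence in (5) is then at most $\ln2$, so $\mathbb E\tau\ge\Lambda_\delta$. This also suffices.

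From now on let $n\ge2$. Let $(p_2,\dots,p_n)$ attain
$$\lambda:=\lambda_{n-1}(2+\ln L)=p_2(2+\ln L)+\Sigma,\qquad\Sigma=\sum_{i\ge3}p_i\ln\frac{p_i}{p_{i-1}}.$$
By (2), $\lambda=\lambda_n(\lambda+eL)$. Since $\lambda\le2+\ln L\le2L$, we get $\lambda\le\lambda_n(5L)$. It thus suffices to show $\mathbb E\tau\ge(K-1)\Lambda_\delta/\lambda$.

**Case $L=K$.** Use the level law $(p_2,\dots,p_n)$, and choose $b\ne1$ with $\mathbb EN_b\le\mathbb E\tau/(K-1)$. Change the basic alternative so that, with probability $\eta=p_2/K$, the level is $1$.

For $c\ne b$ we have $Q_c\ge(1-\eta)P_c$, so $\mathrm{KL}(P_c\|Q_c)\le-\ln(1-\eta)\le2\eta$. By data processing,
$$\mathrm{KL}(P_b\|Q_b)\le p_2\ln K+\Sigma+2\eta.$$
The left side of (5) is therefore at most
$$\frac{\mathbb E\tau}{K-1}\big(p_2\ln K+\Sigma+2K\eta\big)=\frac{\lambda\,\mathbb E\tau}{K-1}.$$

**Case $L=2+\Delta^2/\sigma^2$.** Give level 1 the weight $p_1=p_2/L$, normalize, and use the basic alternative. Apply (6), with $\tilde W$ obtained by moving the mass of arm $b$ at $x_0$ up to $x_1$. This gives
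$$(1+p_1)\,\mathrm{KL}(P_b\|Q_b)\le(p_1+p_2)\ln(1+L)+\Sigma+p_1L/2\le\lambda.$$
The last step uses $(1+1/L)\ln(1+L)+\frac12\le2+\ln L$. Hence $\mathbb EN_b\ge\Lambda_\delta/\lambda$ for each $b\ne1$. ∎

### Proof of Theorem 11

Let the level law $(p_1,\dots,p_n)$ minimize $F_{2+\ln K}$. Choose $b\ne1$ with $\mathbb EN_b\le\mathbb E\tau/(K-1)$. Change the basic alternative so that, with probability $\eta=p_1/K$, *all* arms have mean $x_0$.

The gaps now vary, but after tie-breaking $b$ is strictly best in every round. A robust learner therefore has $Q(E)\le\delta$. As in the case $L=K$ above, the left side of (5) is at most $\mathbb E\tau\,F_{2+\ln K}(p)/(K-1)$. ∎

### Proof of Theorem 10

Scale so that $U=1$, and pass to a subsequence with $\kappa\to\kappa_\infty\in(0,\infty]$. Fix $0<\kappa_0<\kappa_\infty$ and an admissible pair $(p,q)$. Put
$$I=\int_{p>0}\frac{(p'+\kappa_0q'')^2}p,\qquad\sigma_1^2=\sigma^2-2\kappa_0\Delta,\qquad s=\frac\Delta{1+I\sigma_1^2}.$$
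Eventually $\sigma_1^2/\Delta$ is bounded away from zero. Let $u$ be the uniform density on a closed subinterval of $(-1,1)$ whose interior contains the support of $p$.

*The instance.* With probability $s^2$, draw $B$ from $u$ and set $\xi_+=\xi_-=0$. Otherwise draw $B$ from $p$. In that case, let $\xi_\pm$ be a fair sign times $\sqrt{2\kappa_0s}$ with probability $\frac12(1\pm q(B)/p(B))$, and zero otherwise. Let $\Gamma\sim\mathcal N(0,\sigma_1^2)$.

Arm 1 pays $B+\Delta+\Gamma$, and every other arm pays $B+\xi_++\Gamma$. In the alternative only arm $b$ changes, and it pays $B+\Delta+\xi_-+\Gamma$. Given $B$, all noises are centred and sub-Gaussian with proxy at most $2\kappa_0s+\sigma_1^2\le\sigma^2$. For small $\Delta$, all means lie in $[-1,1]$.

*The divergence before smoothing.* Let $W=B+\xi_+$ and $W'=B+s+\xi_-$. Let $\tilde W=W+s$ when $B$ is drawn from $u$, and $\tilde W=W$ otherwise. By Taylor's theorem, $\tilde W$ and $W'$ have densities
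$$\rho_+=(1-s^2)\Big[p+\tfrac{\kappa_0s}2(p''+q'')+O(s^2)\Big]+s^2u(\cdot-s),$$
$$\rho_-=(1-s^2)\Big[p-sp'+\tfrac{\kappa_0s}2(p''-q'')+O(s^2)\Big]+s^2u(\cdot-s).$$
For small $s$, both vanish outside the support of $u(\cdot-s)$. On that support, both are at least $s^2/2$, and both equal $p+O(s\sqrt p+s^2)$. It follows that $p+s^2=O(\rho_-)$ there, and hence $(\rho_+-\rho_-)^2/\rho_-=O(s^2)$ uniformly.

Write $\mathrm{KL}(\tilde W\|W')=\int\rho_-\,\varphi(\rho_+/\rho_-)$, where $\varphi(t)=t\ln t-t+1\le(t-1)^2$. Divided by $s^2$, the integrand is uniformly bounded, and it converges almost everywhere.

- Where $p>0$, it tends to $(p'+\kappa_0q'')^2/(2p)$.
- At a non-isolated zero of $p$, all derivatives of $p$ and $q$ vanish. There $\rho_+-\rho_-=O(s^3)$, and the integrand tends to $0$.

Isolated zeros are countable. Dominated convergence gives $\mathrm{KL}(\tilde W\|W')=(I/2+o(1))s^2$.

*The divergence after smoothing.* Apply (6) to $W$, $\tilde W+\Delta-s$ and $W'+\Delta-s$:
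$$\mathrm{KL}(P_b\|Q_b)\le\Big(\frac I2+o(1)\Big)s^2+\frac{(\Delta-s)^2+s^2\Delta^2}{2\sigma_1^2}=\frac{(1+o(1))\,\Delta^2}{2(\sigma^2+1/I)}.$$
Here we used $\Delta^2/\sigma_1^2\to0$ and $\sigma^2-\sigma_1^2\to0$.

Now use (5) and sum over $b$. Let $I$ approach $J(\kappa_0)$, which is possible by Lemma 12. Finally let $\kappa_0\uparrow\kappa_\infty$ and apply Lemma 7. ∎

## E Matching the Bounds - Details

**Proof of Theorem 1.** Since $L\ge2$, (3) gives $\lambda_n(5L)\le9\lambda_n(L)$. Also $(K-1)\Lambda_\delta\ge\frac14K\ln\frac1\delta$. The lower bound then follows from Theorem 9.

For the upper bound, Lemma 3 covers $n=1$. By Lemma 4(a), there is an $L_0$, depending only on a lower bound for $\vartheta$, such that $\bar{\mathcal T}\le2/\lambda_n(L)$ whenever $L\ge L_0$ and $2\le n\le\ln\ln L$. Enlarge $L_0$ so that $\ln\ln L\ge2\ln^*L$ for $L\ge L_0$.

In the remaining cases, $L<L_0$ or $n\ge2\ln^*L$. Lemma 6 then gives $\lambda_n(L)=O(n^{-2})$, with a constant depending on $L_0$. So the bound $\bar{\mathcal T}\le CR\le C(\sigma^2/\Delta^2+n^2)$ suffices. ∎

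**Proof of Theorem 2.** In both parts, $(K-1)\Lambda_\delta\sim K\ln\frac1\delta$. We argue along subsequences. If $n/\ln^*L\to\infty$ and $\kappa\to0$, then $\sigma/U\to0$, and Lemmas 6(c) and 7 give
$$\frac1{\lambda_n(5L)}\sim\frac1{\lambda_n(L)}\sim\frac{n^2}{2\pi^2}\sim\frac2{\Delta^2}\Big(\sigma^2+\frac{U^2}{J(\kappa)}\Big).\tag{7}$$

(a) The lower bound follows from Theorem 9 and Lemma 6(d). If $n\le\ln\ln L$, the upper bound is Lemma 4(a). Otherwise $n/\ln^*L\to\infty$, and $\kappa\to0$ because $\sigma/\Delta\to0$. The upper bound then follows from Lemma 4(b) and (7).

(b) The upper bound is Lemma 4(b). If $\kappa$ is bounded away from zero, the lower bound is Theorem 10. If $\kappa\to0$, it follows from Theorem 9 and (7). ∎

**Proof of Corollary 8.** Suppose the condition fails. Along a subsequence, either $L$ is bounded or $n\ge(1+c)\ln^*L$ for some $c>0$. Lemma 6 then gives $1/\lambda_n(L)=\Omega(n^2)$. Since $n\ge U/\Delta$, Theorem 1 gives $\bar{\mathcal T}=\Omega(R)$ along that subsequence.

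Suppose the condition holds. Lowering $\Delta$ to $2U/(n+1)\ge\Delta/2$ can only increase $\mathcal T$. The new parameters are $n'=n+1$, $\vartheta'=1$ and $L'\ge L/4$. In particular, $\ln^*L'\ge\ln^*L-1$ for large $L$.

Along subsequences with $n$ bounded, Lemma 6(b) gives $1/\lambda_{n'}(L')\to0$. Along subsequences with $n\to\infty$, Lemma 6(b) and (c) give
$$1/\lambda_{n'}(L')\le C\max\{1,\ n+2-\ln^*L\}^2=o(n^2).$$
Since also $\sigma/\Delta\to0$, Theorem 1 gives $\bar{\mathcal T}=o(R)$. ∎
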